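\documentclass[12pt]{article}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pp}{\mathrm{P}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\blacksquare$\medskip}
\begin{document}

\title{Symmetrization Inequalities and Generalization Bounds for Negatively Dependent Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study learning from a training set drawn by a negatively dependent sampling design. Examples are determinantal sampling, volume sampling, pivotal sampling and every negatively associated design of fixed size. We prove that the symmetrization inequality, which is classical for independent samples, holds for all these designs with a universal constant. It holds for every function class, every convex functional and all inclusion probabilities, without logarithmic factors. The proof splits the sample into two random halves and treats their dependence as a change of domain. We measure this change by the integral probability metric and then show that it is itself bounded by the Rademacher complexity. Next, we extend Hoeffding's comparison between sampling with and without replacement to these designs, up to a constant, and obtain a Bennett-type generalization bound. For strongly Rayleigh designs we also obtain a bound that can be computed from the sample. Finally, we give a matching lower bound in classification, and we show that negative dependence of any fixed order does not suffice for symmetrization.
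\end{abstract}

\section{Introduction}

Many generalization bounds of statistical learning theory begin with the symmetrization inequality. It replaces the deviation between the empirical and the expected risks by the Rademacher complexity of the sample \cite{Vaart96,BM02}. Contraction, localization and the norm-based bounds for kernel machines and neural networks all start from this step. Its proof exchanges the points of the sample with those of a ghost sample, one at a time, and this requires independence.

Training sets are often made dependent on purpose. Coresets are drawn by determinantal point processes \cite{TBA19,BGST24}, regression points are chosen by pivotal sampling \cite{SCMW24}, and survey designs are used to reduce the cost of risk minimization \cite{CBC17,DCL26}. These designs sample without replacement and with unequal probabilities, and their points repel each other. For one fixed function, they satisfy the usual exponential bounds for independent sampling \cite{Shao00}. For a function class, the exchange argument breaks down, since an exchange of two points may produce a sample of probability zero.

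This paper is concerned with the following question: {\it does the Rademacher complexity of a negatively dependent sample control its generalization error, for every function class?} Positive answers are known for special designs such as simple random sampling \cite{EP09,TZB15}. To our knowledge the question has been open even for determinantal sampling. We answer it in the affirmative.

\subsection{Overview of Main Results}

We state one step of our proof in the spirit of an inequality of Zhang, Zhang, Fan and Ye \cite{ZZFY14} from domain adaptation. They symmetrize with a ghost sample that comes from a domain other than the target, and they pay for the mismatch with an integral probability metric. A similar mismatch arises inside a single dependent sample. We split the sample at random and use one half as the ghost of the other. Given the first half, the ghost follows a shifted distribution, so an integral probability metric appears. In domain adaptation such a term remains in the final bound. Here we show that negative dependence allows it to be absorbed into the Rademacher complexity.

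The results are as follows.
\begin{itemize}
\item The symmetrization inequality holds for all negatively dependent designs and all convex functionals (Theorem \ref{thm:sym}).
\item Up to a universal constant, such a design is never worse than independent sampling with the same inclusion probabilities (Theorem \ref{thm:compare}). A Bennett-type bound follows (Theorem \ref{thm:bennett}).
\item For strongly Rayleigh designs, the error is bounded with high probability by the empirical Rademacher complexity and the empirical second moment (Theorem \ref{thm:empirical}).
\item In classification, the Rademacher complexity determines the worst-case generalization error up to constants, for each design separately (Theorem \ref{thm:tight}).
\end{itemize}

\subsection{Organization of the Paper}

Section \ref{sec:setup} describes the problem. Section \ref{sec:IPM} introduces the ghost domain, and Section \ref{sec:Rade} bounds its distance to the population. Section \ref{sec:bounds} presents the generalization bounds, and Section \ref{sec:rate} discusses their rates. Section \ref{sec:examples} gives examples, Section \ref{sec:prior} reviews the related works, and Section \ref{sec:end} concludes. Appendix \ref{app:A} states the auxiliary inequalities, and Appendix \ref{app:B} contains the proofs.

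\section{Problem Setup}\label{sec:setup}

Let ${\bf z}_1,\dots,{\bf z}_n$ be a population and write $[n]=\{1,\dots,n\}$. A {\it design} is a random subset $S\subset[n]$. We denote its indicator vector by $\xi\in\{0,1\}^n$ and its inclusion probabilities by $p_i=\Pr\{i\in S\}$.

\begin{definition}\label{def:ND}
A design $S$ of fixed size is {\rm negatively dependent} if, for all $A\subset[n]$ and $j\notin A$,
\begin{align}
\Pr\{A\cup\{j\}\subset S\}&\le p_j\Pr\{A\subset S\},\label{eq:N1}\\
\Pr\{(A\cup\{j\})\cap S=\varnothing\}&\le(1-p_j)\Pr\{A\cap S=\varnothing\}.\label{eq:N0}
\end{align}
The restriction of such a design to a subset of the population is also called negatively dependent.
\end{definition}

Both conditions are instances of negative association, so every negatively associated design of fixed size is covered.

A design is {\it strongly Rayleigh} if the polynomial $\E\prod_{i\in S}x_i$ does not vanish when all $x_i$ have positive imaginary part. Such a design is negatively associated, and it is the restriction of a strongly Rayleigh design of fixed size \cite[Section 4]{BBL09}. It is therefore negatively dependent, even if its size is random. Examples include determinantal processes with a Hermitian kernel and weighted spanning trees \cite{BBL09}, fixed-size volume sampling \cite{AOR16}, and conditional Poisson, Sampford and pivotal sampling \cite{BJ12}.

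Let $\F$ be a class of loss functions, uniformly bounded on the population. Whenever we speak of $\F$, we assume that all $p_i>0$. The expected risk and the weighted empirical risk are
\begin{equation*}
\Pp f:=\frac1n\sum_{i=1}^nf({\bf z}_i),\qquad \Pp_Sf:=\frac1n\sum_{i\in S}\frac{f({\bf z}_i)}{p_i}.
\end{equation*}
The excess risk of a minimizer of $\Pp_Sf$ is at most twice the quantity
\begin{equation*}
Z:=\sup_{f\in\F}|\Pp_Sf-\Pp f|.
\end{equation*}
The same quantity measures the quality of $S$ as a coreset. Define $t(f)\in\mathbb{R}^n$ by $t_i(f):=f({\bf z}_i)/(np_i)$. Then $\Pp_Sf-\Pp f=\ip{t(f)}{\xi-p}$, so we identify $\F$ with the set $T=\{t(f):f\in\F\}$.

Throughout, $\sigma\in\{-1,1\}^n$ is a vector of independent uniform signs, independent of $S$. Products of vectors are taken coordinatewise. We write
\begin{equation*}
\|h\|_p^2:=\sum_{i=1}^np_ih_i^2,\qquad \|h\|_A^2:=\sum_{i\in A}h_i^2,\qquad p(A):=\sum_{i\in A}p_i.
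\end{equation*}
The letters $C$ and $L$ denote universal constants, which may change between statements.

\section{Integral Probability Metric}\label{sec:IPM}

The signs split the sample into $S^+:=\{i\in S:\sigma_i=1\}$ and $S^-:=S\setminus S^+$. We regard $S^-$ as the ghost sample of $S^+$.

\begin{definition}
The {\rm ghost domain} is the random vector $q$ with $q_i:=2\Pr\{i\in S^-\mid S^+\}$. Its discrepancy from the population with respect to $T\subset\mathbb{R}^n$ is
\begin{equation*}
D_T(q,p):=\sup_{t\in T}\ip{t}{q-p}.
\end{equation*}
\end{definition}

If $\F=-\F$, this is the integral probability metric \cite{Muller97} between $\Pp$ and the measure that puts mass $q_i/(np_i)$ on ${\bf z}_i$. For every design, Theorem \ref{thm:symIPM} bounds the expected deviation by twice the Rademacher complexity plus $\E D_T(q,p)$.

For a negatively dependent design of fixed size, the shift $Y=q-p$ has two properties (Theorem \ref{thm:ghost}):
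\begin{equation}\label{eq:Y}
|Y_i|\le p_i\quad(i\in[n]),\qquad\quad \E e^{\ip{h}{Y}}\le e^{4\|h\|_p^2}\quad(h\in\mathbb{R}^n).
\end{equation}
The first property is the reason for passing to the ghost domain. The original vector $\xi-p$ has coordinates of order one, however small the $p_i$ are. The coordinates of $Y$ are only of order $p_i$.

\section{Rademacher Complexity}\label{sec:Rade}

\begin{definition}
For a bounded set $T\subset\mathbb{R}^n$ and $A\subset[n]$, let
\begin{equation*}
\R_A(T):=\E_\sigma\sup_{t\in T}\sum_{i\in A}\sigma_it_i,\qquad \R(T):=\E\,\R_S(T).
\end{equation*}
We call $\R_S$ the empirical Rademacher complexity and $\R$ the Rademacher complexity. We write $\R(\F)$ for $\R(\{t(f):f\in\F\})$, and $\F^\pm:=\F\cup(-\F)$.
\end{definition}

If $|S|=k$ and $p_i=k/n$, then $\R_S(\F)$ is the usual quantity $\E_\sigma\sup_fk^{-1}\sum_{i\in S}\sigma_if({\bf z}_i)$. The following theorem is the main technical step. It shows that the discrepancy term can be absorbed.

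\begin{theorem}\label{thm:absorb}
Let $S$ be a negatively dependent design, and let $Y$ be any random vector satisfying \eqref{eq:Y}. Then, for every finite $T\subset\mathbb{R}^n$,
\begin{equation*}
\E\max_{t\in T}\ip{t}{Y}\le C\,\R(T).
\end{equation*}
\end{theorem}

\section{Generalization Bounds for Negatively Dependent Sampling}\label{sec:bounds}

\subsection{Symmetrization Inequality}

\begin{theorem}\label{thm:sym}
For every negatively dependent design and every convex $\Phi:\mathbb{R}^n\to\mathbb{R}$,
\begin{equation}\label{eq:sym}
\E\,\Phi(\xi-p)\le\E\,\Phi(C\sigma\xi).
\end{equation}
In particular, for every class $\F$,
\begin{equation*}
\E\sup_{f\in\F}(\Pp f-\Pp_Sf)\le C\,\R(\F)\qquad\mbox{and}\qquad\E Z\le C\,\R(\F^\pm).
\end{equation*}
\end{theorem}

For independent samples, \eqref{eq:sym} is the classical inequality with $C=2$. Here the constant is larger, but it does not depend on the design, on $n$ or on the inclusion probabilities. The right-hand side is evaluated on the dependent sample itself. Conditionally on $S$, it is an ordinary Rademacher process, so the existing estimates of empirical Rademacher complexities apply without change.

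\subsection{Bennett-type Generalization Bounds}

Let $\eta$ and $\eta'$ be independent copies of a vector with independent Bernoulli$(p_i)$ coordinates. Thus $\eta$ describes independent sampling with the same inclusion probabilities as $S$.

\begin{theorem}\label{thm:compare}
For every negatively dependent design and every convex $\Phi:\mathbb{R}^n\to\mathbb{R}$,
\begin{equation*}
\E\,\Phi(\xi-p)\le\E\,\Phi\big(C(\eta-\eta')\big).
\end{equation*}
If $\Phi$ is also even, then $\E\,\Phi(\xi-p)\le\E\,\Phi\big(C(\eta-p)\big)$.
\end{theorem}

Hoeffding \cite{Hoeffding63} compared simple random sampling with sampling with replacement in this sense. Theorem \ref{thm:compare} shows that every moment bound or exponential-moment bound for a norm under independent sampling carries over to negatively dependent sampling, up to a constant. We apply it to Talagrand's inequality.

\begin{theorem}\label{thm:bennett}
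Let $S$ be negatively dependent, and assume that $|t_i(f)|\le b$ for all $i$ and $f\in\F$. Set
\begin{equation*}
\mu:=\E\sup_{f\in\F}|\ip{t(f)}{\eta-p}|,\qquad v:=\sup_{f\in\F}\sum_{i=1}^np_i(1-p_i)t_i(f)^2+16b\mu.
\end{equation*}
If $v>0$, then for every $u>0$,
\begin{equation*}
\Pr\{Z\ge C(\mu+u)\}\le\exp\Big\{\frac{v}{Cb^2}\,\Gamma\Big(\frac{bu}{v}\Big)\Big\},
\end{equation*}
where $\Gamma(x):=x-(1+x)\ln(1+x)$.
\end{theorem}

The variance term includes the finite-population correction $1-p_i$.

\subsection{Generalization Bounds Based on Empirical Rademacher Complexity}

The quantity $\mu$ refers to independent sampling, and it can be much larger than $\R(\F^\pm)$ (see Section \ref{sec:examples}). For strongly Rayleigh designs we can use the complexity of the observed sample instead.

\begin{theorem}\label{thm:empirical}
Let $S$ be strongly Rayleigh, and assume that $|t_i(f)|\le b$ for all $i$ and $f\in\F$. For every $x>0$, with probability at least $1-e^{-x}$,
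\begin{equation}\label{eq:emp1}
Z\le C\Big(\R(\F^\pm)+\sqrt{x}\,\sup_{f\in\F}\|t(f)\|_p+bx\Big),
\end{equation}
and with probability at least $1-3e^{-x}$,
\begin{equation}\label{eq:emp2}
Z\le C\Big(\R_S(\F^\pm)+\sqrt{x}\,\sup_{f\in\F}\|t(f)\|_S+bx\Big).
\end{equation}
\end{theorem}

Given the range bound $b$, the right-hand side of \eqref{eq:emp2} depends only on the sampled points and their inclusion probabilities. No joint inclusion probability is needed.

\section{Rate of Convergence}\label{sec:rate}

We first show that Theorem \ref{thm:sym} is tight for each design. Let $\mathcal{H}$ be a class of $\{-1,1\}$-valued functions on the inputs ${\bf x}_1,\dots,{\bf x}_n$. For a labeling $y\in\{-1,1\}^n$, let $\F_y$ be the associated class of zero-one losses.

\begin{theorem}\label{thm:tight}
For every negatively dependent design with $0<p_i\le1/2$,
\begin{equation*}
\frac14\R(\mathcal{H})\le\max_{y}\E\sup_{f\in\F_y}(\Pp f-\Pp_Sf)\le C\,\R(\mathcal{H}).
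\end{equation*}
\end{theorem}

Next, we record two consequences for regression and kernel methods.

\begin{theorem}\label{thm:rates}
Let $S$ be negatively dependent.

{\rm(i)} Let ${\bf z}_i=({\bf x}_i,y_i)$ with ${\bf x}_i$ in a Hilbert space. Let $\F$ consist of the losses $\ell(\ip{w}{{\bf x}},y)$ with $\|w\|\le B$, where $\ell$ is $1$-Lipschitz in its first argument. Then
\begin{equation*}
\E\sup_{f\in\F}(\Pp f-\Pp_Sf)\le\frac{CB}{n}\Big(\sum_{i=1}^n\frac{\|{\bf x}_i\|^2}{p_i}\Big)^{1/2}.
\end{equation*}

{\rm(ii)} Let $f^*\in\F$, and assume that $\Pp g^2\le\kappa\,\Pp g$ for some $\kappa>0$ and all $g\in\F-f^*$. If $\widehat f$ minimizes $\Pp_Sf$ over $\F$, then
\begin{equation*}
\E\,\Pp(\widehat f-f^*)\le\E\sup_{g\in\F-f^*}\Big\{\frac{C}{n}\sum_{i\in S}\frac{\sigma_ig({\bf z}_i)}{p_i}-\frac{\Pp g^2}{\kappa}\Big\}.
\end{equation*}
\end{theorem}

For $p_i=k/n$ and $\|{\bf x}_i\|\le1$, part (i) gives the rate $CB/\sqrt{k}$, which is free of the dimension and of logarithms. Part (ii) bounds the excess risk by an offset Rademacher complexity, a quantity that leads to fast rates for independent samples \cite{LRS15,KRV22}.

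\section{Examples}\label{sec:examples}

{\bf Negative dependence of a fixed order is not enough.} Fix $\ell\ge2$ and a prime $k\ge\ell$. Let the population be $\mathbb{F}_k^2$, and let $S$ be the graph of a uniformly random polynomial of degree less than $\ell$. Then $|S|=k$ and $p_i=1/k$. On any $\ell$ points, $S$ has the same law as a design that picks one uniform point independently in each column. Hence \eqref{eq:N1} and \eqref{eq:N0} hold whenever $|A|<\ell$.

Let $T$ consist of the indicator vectors of all these graphs. Then $\max_{t\in T}\ip{t}{\xi-p}=k-1$. Two distinct graphs share fewer than $\ell$ points, so $\R(T)\le\sqrt{k}+\ell$. The ratio of the two quantities is unbounded as $k\to\infty$.

\medskip\noindent
{\bf Theorem \ref{thm:sym} is stronger than Theorem \ref{thm:compare}.} Take $k$ strata of size $k$, and pick one uniform point independently in each. Let $T$ consist of the indicator vectors of the strata and their negatives. Then $\R(T)=1$. Under independent sampling, the $k$ stratum counts are independent Binomial$(k,1/k)$ variables, so $\E\max_{t\in T}\ip{t}{\eta-p}\to\infty$.

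\medskip\noindent
{\bf A constant is necessary in Theorem \ref{thm:compare}.} Let $S$ be a uniform point of $\{1,2\}$ and $\Phi(x)=|x_1-x_2|$. Then $\E\Phi(\xi-p)=1$ and $\E\Phi(\eta-p)=1/2$.

\section{Prior Works}\label{sec:prior}

For simple random sampling, Hoeffding's comparison \cite{Hoeffding63} underlies much of transductive learning theory. Rademacher bounds in this case were obtained in \cite{EP09,TZB15}, and localized bounds in \cite{TBK14,Yang26}. These arguments rely on the uniformity of the design. Splitting the sample into two halves also appears in \cite{TZB15}.

Shao \cite{Shao00} compared negatively associated sums with independent sums for convex functions of a real variable. For strongly Rayleigh measures, Pemantle and Peres \cite{PP14} proved concentration of Lipschitz functions about their mean. Adamczak and Polaczyk \cite{AP23} refined this, and proved the convex distance inequality for conditioned independent Bernoulli variables. These concentration results do not bound the expected supremum. Matrix Chernoff bounds, proved in \cite{KS18,KKS22}, concern the operator norm. Theorem \ref{thm:compare} treats all norms at once, with unspecified constants.

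The uniform bounds for determinantal coresets in \cite{TBA19,BGST24} combine a bound for one function with a covering argument, for finite-dimensional or Lipschitz-parametrized classes. The bounds of \cite{BGST24} can exploit the reduced variance of a well-chosen kernel, which ours do not. Ours apply to arbitrary classes and can be evaluated on the sample.

Our proof uses the majorizing measure theorem \cite{Tal21} and the Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL14}. Chaining with truncated distances is due to Talagrand, and using the law of the maximizer as a majorizing measure goes back to Fernique. The passage from random to averaged distances follows the work of Bednorz and Martynek \cite{BM22} on independent summands; see also \cite[Chapter 11]{Tal21}. That theory and the theorem of Park and Pham \cite{PP24} suggest another route to a comparison with independent sampling. By Section \ref{sec:examples}, such a comparison is weaker than Theorem \ref{thm:sym}. The step from expected suprema to convex functions is a tensorization argument in the manner of Liu \cite{Liu25} and van Handel \cite{vH25}.

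The new ingredient is the reduction to the ghost domain. It turns a dependent sample into a vector satisfying \eqref{eq:Y}, which can be compared with the Rademacher process of that same sample.

\section{Conclusion}\label{sec:end}

We have shown that symmetrization holds for negatively dependent sampling with a universal constant. The proof treats dependence as a change of domain and absorbs the resulting integral probability metric into the Rademacher complexity. It gives a comparison with independent sampling, a Bennett-type bound and data-dependent generalization bounds.

Three points are left open. Our constant inherits that of the Bernoulli theorem, and we do not know its best value. Negatively associated designs of random size are covered only when they are restrictions of fixed-size ones. Finally, our tail bounds are centered at a multiple of a complexity term, so they do not give Talagrand's concentration of $Z$ about its own mean.

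\appendix

\section{Deviation Inequalities and Symmetrization Inequalities}\label{app:A}

\subsection{Deviation Inequalities}

The first inequality is the standard Poisson bound behind Bennett's inequality.

\begin{theorem}\label{thm:poisson}
Let $S$ be negatively dependent. If $x\in[1,\infty)^n$ or $x\in[0,1]^n$, then
\begin{equation*}
\E\prod_{i\in S}x_i\le\exp\Big\{\sum_{i=1}^np_i(x_i-1)\Big\}.
\end{equation*}
\end{theorem}

Since $1-e^{-u}\ge u/2$ on $[0,1]$, it follows that
\begin{equation}\label{eq:lower}
\E\exp\Big\{-\sum_{i\in S}u_i\Big\}\le\exp\Big\{-\frac12\sum_{i=1}^np_iu_i\Big\}\qquad(u\in[0,1]^n).
\end{equation}

\begin{theorem}\label{thm:ghost}
Let $S$ be negatively dependent and of fixed size. Then $Y=q-p$ satisfies \eqref{eq:Y}.
\end{theorem}

A set function $H\ge0$ is called {\it self-bounding} if, for every $A$, the differences $H(A)-H(A\setminus\{i\})$, $i\in A$, lie in $[0,1]$ and sum to at most $H(A)$.

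\begin{theorem}\label{thm:self}
Let $S$ be strongly Rayleigh and of fixed size, and let $H$ be self-bounding. Then $\ln\E e^{\lambda H(S)}\le(e^\lambda-1)\E H(S)$ for all $\lambda\in\mathbb{R}$.
\end{theorem}

\subsection{Symmetrization Inequality with a Discrepancy Term}

The next inequality needs no assumption on the design. It plays the role that the symmetrization inequality of \cite{ZZFY14} plays in domain adaptation.

\begin{theorem}\label{thm:symIPM}
For every design and every finite $T\subset\mathbb{R}^n$,
\begin{equation*}
\E\max_{t\in T}\ip{t}{\xi-p}\le2\R(T)+\E D_T(q,p).
\end{equation*}
\end{theorem}

\section{Proofs of Main Results}\label{app:B}

Each main result passes from a design to its restrictions, by letting the functions ignore the other coordinates. We therefore assume that $S$ has a fixed size $k$. Definition \ref{def:ND} is preserved by taking complements, and by taking unions of independent designs on disjoint populations.

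\subsection{Proofs of Theorems \ref{thm:poisson}, \ref{thm:ghost} and \ref{thm:symIPM}}

{\it Proof of Theorem \ref{thm:poisson}.}
By induction, \eqref{eq:N1} and \eqref{eq:N0} give
\begin{equation*}
\Pr\{A\subset S\}\le\prod_{i\in A}p_i,\qquad \Pr\{A\cap S=\varnothing\}\le\prod_{i\in A}(1-p_i).
\end{equation*}
If all $x_i\ge1$, expand $\prod_i(1+(x_i-1)\xi_i)$ and use the first bound. If all $x_i\le1$, let $A$ contain each $i$ independently with probability $1-x_i$. Then $\E\prod_{i\in S}x_i=\Pr\{A\cap S=\varnothing\}$, and we use the second bound. In both cases we obtain $\prod_i(1+p_i(x_i-1))$, which is at most the claimed exponential.\done

{\it Proof of Theorem \ref{thm:ghost}.}
Since $|S|=k$,
\begin{equation}\label{eq:half}
\Pr\{S^+=A\mid S\}=2^{-k}\mathbf{1}\{A\subset S\}.
\end{equation}
Thus the law of $S$ given $S^+=A$ is its law given $A\subset S$. On the event $S^+=A$, we have $q_i=0$ for $i\in A$. For $i\notin A$, we have $q_i=2\Pr\{i\in S\mid A\subset S\}\le2p_i$ by \eqref{eq:N1}. Hence $|Y_i|\le p_i$.

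Suppose that the coordinates of $h$ have a common sign and that $|h_i|\le1/2$. By Jensen's inequality and Theorem \ref{thm:poisson},
\begin{equation*}
\E e^{\ip{h}{Y}}\le e^{-\ip{h}{p}}\,\E\prod_{i\in S}\frac{1+e^{2h_i}}{2}
\le\exp\Big\{\frac12\sum_ip_i(e^{2h_i}-1-2h_i)\Big\}\le e^{2\|h\|_p^2}.
\end{equation*}
Write a general $h$ as $h^1+h^2+h^3$, collecting the coordinates in $[0,1/4]$, those in $[-1/4,0)$, and the rest. The Cauchy--Schwarz inequality gives
\begin{equation*}
\E e^{\ip{h^1+h^2}{Y}}\le e^{4\|h^1\|_p^2+4\|h^2\|_p^2}.
\end{equation*}
Moreover, $\ip{h^3}{Y}\le\sum_ip_i|h^3_i|\le4\|h^3\|_p^2$. This proves \eqref{eq:Y}.\done

{\it Proof of Theorem \ref{thm:symIPM}.}
Let $\xi^\pm$ be the indicator vectors of $S^\pm$, so that $\sigma\xi=\xi^+-\xi^-$. Let $F\in T$ maximize $\ip{t}{2\xi^+-p}$, chosen as a function of $S^+$. Since $\E[2\xi^+\mid S]=\xi$, Jensen's inequality gives
\begin{equation*}
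\E\max_{t\in T}\ip{t}{\xi-p}\le\E\ip{F}{2\xi^+-p}=2\E\ip{F}{\sigma\xi}+\E\ip{F}{2\xi^--p}.
\end{equation*}
The first term is at most $2\R(T)$. Conditioning on $S^+$ turns the second term into $\E\ip{F}{q-p}$, which is at most $\E D_T(q,p)$.\done

\subsection{Proof of Theorem \ref{thm:absorb}}

We use the following two theorems. Here $U\subset\mathbb{R}^d$ is finite, and $g(U):=\E\max_{u\in U}\ip{u}{G}$ for a standard Gaussian vector $G$.

\begin{theorem}[Bednorz and Lata{\l}a \cite{BL14}]\label{thm:BL}
Let $\beta=\E\max_{u\in U}\ip{u}{\sigma}$. Each $u\in U$ can be written as $u=u'+u''$ so that $\|u'\|_1\le L\beta$ and $g(\{u'':u\in U\})\le L\beta$.
\end{theorem}

\begin{theorem}[Majorizing measure theorem \cite{Tal21}]\label{thm:MM}
There are partitions $\mathcal{P}_m$ of $U$, $m\ge0$, with $|\mathcal{P}_m|\le2^{2^m}$, such that $\sum_m2^{m/2}\Delta_m(u)\le Lg(U)$ for every $u\in U$. Here $\Delta_m(u)$ is the Euclidean diameter of the cell of $\mathcal{P}_m$ that contains $u$.
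\end{theorem}

For $r>0$ and $A\subset[n]$, define
\begin{equation*}
\varphi_r(h):=\sum_{i=1}^np_i\min\{1,h_i^2/r^2\},\qquad\varphi^A_r(h):=\sum_{i\in A}\min\{1,h_i^2/r^2\}.
\end{equation*}
Both are nonincreasing in $r$. Their square roots are subadditive in $h$, by Minkowski's inequality. For $s,t\in T$, Khintchine's inequality gives
\begin{equation}\label{eq:khin}
\R_A(T)\ge\frac12\E\Big|\sum_{i\in A}\sigma_i(s_i-t_i)\Big|\ge\frac14\|s-t\|_A.
\end{equation}

The first lemma describes the geometry of $T$ on a fixed sample.

\begin{lemma}\label{lem:fixed}
Let $\pi$ be a probability measure on $T$ and $A\subset[n]$. Define
\begin{equation*}
\rho^A_m(t):=\inf\big\{r>0:\pi\{s:\varphi^A_r(s-t)\le2^m\}\ge e^{-2^m}\big\}.
\end{equation*}
Then $\sum_{m\ge0}2^m\int\rho^A_m\,d\pi\le L\,\R_A(T)$.
\end{lemma}

{\it Proof.}
If $\R_A(T)=0$, all radii vanish by \eqref{eq:khin}. Otherwise rescale so that $\R_A(T)=1$. Then $\rho^A_m\le4$ by \eqref{eq:khin}.

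Apply Theorem \ref{thm:BL} to the restrictions of the vectors to $A$, writing $t|_A=t'+t''$. Apply Theorem \ref{thm:MM} to the vectors $t''$, and regard the resulting partitions as partitions of $T$. Then $\|t'\|_1\le L$ and $\sum_m2^{m/2}\Delta_m(t)\le L$, where $\Delta_m(t)$ is the diameter of the vectors $s''$ over the cell of $t$.

Let $a_m(t):=\inf\{r>0:\varphi^A_r(t')\le2^m\}$, and abbreviate it to $a_m$ for a fixed $t$. Since $\varphi^A_{r/2}\le4\varphi^A_r$, we have $a_{m+2}\le a_m/2$. If $a_m>0$, continuity gives $\varphi^A_{a_m}(t')=2^m$, that is,
\begin{equation*}
2^ma_m=\sum_{i\in A}\min\{a_m,(t'_i)^2/a_m\}.
\end{equation*}
Fix $i$ and sum over the $m$ with $a_m>0$. By the geometric decay, the terms with $a_m\le|t_i'|$ contribute at most $4|t_i'|$, and so do the others. Therefore $\sum_m2^ma_m(t)\le8\|t'\|_1\le L$.

Let $C_m(t)$ be the set of those $s$ in the level-$m$ cell of $t$ that satisfy $a_m(s)\le a_m(t)$. If $s\in C_m(t)$ and $r>\max\{a_m(t),2^{-m/2}\Delta_m(t)\}$, then
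\begin{equation*}
\varphi^A_r(s-t)^{1/2}\le\varphi^A_r(s')^{1/2}+\varphi^A_r(t')^{1/2}+\|s''-t''\|_2/r\le3\cdot2^{m/2}.
\end{equation*}
Call $t$ exceptional at level $m$ if $\pi(C_m(t))<e^{-2^{m+4}}$. For every other $t$, we conclude that
\begin{equation*}
\rho^A_{m+4}(t)\le a_m(t)+2^{-m/2}\Delta_m(t).
\end{equation*}
In one cell, all exceptional points lie in $C_m(t)$ for the exceptional point $t$ with the largest $a_m(t)$. Hence the exceptional set has total measure at most $2^{2^m}e^{-2^{m+4}}\le e^{-2^m}$. Combining these estimates,
\begin{equation*}
\sum_{m\ge0}2^m\!\int\!\rho^A_m\,d\pi\le60+16\sum_{m\ge0}\Big(\int\big(2^ma_m+2^{m/2}\Delta_m\big)d\pi+4\cdot2^me^{-2^m}\Big)\le L.
\end{equation*}
\done

Note that \eqref{eq:Y} implies $\E Y=0$. If $\R(T)=0$, then \eqref{eq:khin} shows that all vectors of $T$ agree where $p_i>0$, and Theorem \ref{thm:absorb} is trivial. From now on we rescale so that $\R(T)=1$.

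\begin{lemma}\label{lem:pair}
For $s,t\in T$ and $h=s-t$, we have $\varphi_{16}(h)\le1$ and $\sum_ip_i|h_i|\mathbf{1}\{|h_i|>16\}\le24$.
\end{lemma}

{\it Proof.}
By \eqref{eq:khin}, $\E\|h\|_S\le4$. By \eqref{eq:lower} and the inequality $1-e^{-y}\le\sqrt{y}$,
\begin{equation*}
1-e^{-\varphi_{16}(h)/2}\le\E\big(1-e^{-\varphi^S_{16}(h)}\big)\le\E\|h\|_S/16\le1/4.
\end{equation*}
This gives $\varphi_{16}(h)\le1$. For $r\ge16$, the set $J_r=\{i:|h_i|>r\}$ therefore has $p(J_r)\le1$. Theorem \ref{thm:poisson} yields
\begin{equation*}
\Pr\{\|h\|_S>r\}\ge\Pr\{S\cap J_r\ne\varnothing\}\ge1-e^{-p(J_r)}\ge p(J_r)/2.
\end{equation*}
The sum in the lemma equals $16p(J_{16})+\int_{16}^\infty p(J_r)\,dr$, which is at most $16+2\E\|h\|_S\le24$.\done

Let $F\in T$ maximize $\ip{t}{Y}$, chosen as a measurable function of $Y$, and let $\pi$ be the law of $F$. For $m\ge0$, define
\begin{align*}
G_m&:=\{16\cdot2^{-l}:l=0,1,\dots,2m\},\\
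B_m(t,r)&:=\{s\in T:\varphi_r(s-t)\le2^m\},\\
\rho_m(t)&:=\min\big\{r\in G_m:\pi(B_m(t,r))\ge e^{-2^m}\big\}.
\end{align*}
By Lemma \ref{lem:pair}, $B_m(t,16)=T$. Thus $\rho_m$ is well defined and $\rho_0=16$. Moreover, $\rho_{m+1}\le\rho_m$. On the support of $\pi$, we have $\rho_m=16\cdot4^{-m}$ for all large $m$.

The next lemma transfers Lemma \ref{lem:fixed} from the sample to the population.

\begin{lemma}\label{lem:transfer}
The quantity $J:=\sum_{m\ge0}2^m\int\rho_m\,d\pi$ satisfies $J\le L$.
\end{lemma}

{\it Proof.}
Fix $t$ and $m$, and suppose that $\rho_{m+3}(t)$ is not the smallest point of $G_{m+3}$. Put $r=\rho_{m+3}(t)/2$. Then $\pi(B_{m+3}(t,r))<e^{-8\cdot2^m}$. For $s\notin B_{m+3}(t,r)$, inequality \eqref{eq:lower} gives
\begin{equation*}
\Pr\{\varphi^S_r(s-t)\le2^m\}\le e^{2^m}e^{-4\cdot2^m}=e^{-3\cdot2^m}.
\end{equation*}
Consequently,
\begin{equation*}
\E\,\pi\{s:\varphi^S_r(s-t)\le2^m\}\le e^{-8\cdot2^m}+e^{-3\cdot2^m}.
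\end{equation*}
By Markov's inequality, $\Pr\{\rho^S_m(t)<r\}\le e^{-7}+e^{-2}<1/2$. Hence $r\le2\E\rho^S_m(t)$. In all cases,
\begin{equation*}
\rho_{m+3}(t)\le4\E\rho^S_m(t)+16\cdot4^{-(m+3)}.
\end{equation*}
Multiply by $2^{m+3}$, integrate against $\pi$ and sum over $m$. The claim follows from Lemma \ref{lem:fixed}, $\E\R_S(T)=1$ and $\rho_0,\rho_1,\rho_2\le16$.\done

{\it Proof of Theorem \ref{thm:absorb}.}
Write $r_m:=\rho_m(F)$. Given $Y$, draw $F_0,F_1,\dots$ independently, with $F_m$ distributed as $\pi$ conditioned on $B_m(F,r_m)$. Since $B_0(F,16)=T$, the vector $F_0$ is independent of $Y$. Hence $\E\ip{F_0}{Y}=0$.

For each coordinate $i$, let $\tau_i$ be the first $m$ with $|F_{m+1,i}-F_{m,i}|>2r_m$, and $\tau_i=\infty$ if there is none. Set
\begin{equation*}
d_{m,i}:=(F_{m+1,i}-F_{m,i})\mathbf{1}\{\tau_i>m\}.
\end{equation*}
For every $M\ge1$,
\begin{equation}\label{eq:chain}
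F=F_0+\sum_{m<M}d_m+W,\qquad W_i:=F_i-F_{\min\{\tau_i,M\},i}.
\end{equation}

We first bound the increments. Let $h_m:=d_m/r_m$. Since $r_{m+1}\le r_m$,
\begin{equation*}
\|h_m\|_p^2\le4\varphi_{r_m}(F_{m+1}-F_m)\le4\big(2^{m/2}+2^{(m+1)/2}\big)^2\le24\cdot2^m.
\end{equation*}
The vector $h_m$ is a function of $\Xi_m:=(F_0,\dots,F_{m+1},r_0,\dots,r_m)$. Let $Q_m$ be the product of $\pi^{\otimes(m+2)}$ and the uniform measures on $G_0,\dots,G_m$. Given $Y$, the density of $\Xi_m$ with respect to $Q_m$ is at most
\begin{equation*}
\prod_{l\le m+1}e^{2^l}\prod_{l\le m}(2l+1)\le e^{6\cdot2^m}.
\end{equation*}
The measure $Q_m$ does not depend on $Y$. We may therefore apply the second part of \eqref{eq:Y} for each fixed value of $\Xi_m$, and obtain
\begin{equation*}
\E\exp\big\{\ip{h_m}{Y}-4\|h_m\|_p^2\big\}\le e^{6\cdot2^m}.
\end{equation*}
Thus $\E\exp\{\ip{h_m}{Y}-103\cdot2^m\}\le e^{-2^m}$. Using $y\le e^y$ and $r_m\le16$, we arrive at
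\begin{equation}\label{eq:inc}
\E\ip{d_m}{Y}\le103\cdot2^m\E r_m+16e^{-2^m}.
\end{equation}

We next bound the remainder. Let $\nu_i$ be the first $m$ with $|F_i-F_{m,i}|>r_m$, and $\nu_i=\infty$ if there is none. Then
\begin{equation*}
p(\{i:\nu_i=m\})\le\varphi_{r_m}(F-F_m)\le2^m.
\end{equation*}
The triangle inequality shows that $\tau_i\ge\nu_i-1$. Also, every step before time $\tau_i$ satisfies $|F_{l+1,i}-F_{l,i}|\le2r_l$. Therefore
\begin{equation*}
|W_i|\le\begin{cases}
|F_i-F_{0,i}|+2\sum_{l\ge0}r_l,&\nu_i=0,\\
3\sum_{l\ge\nu_i-1}r_l,&1\le\nu_i\le M,\\
r_M,&\nu_i>M.
\end{cases}
\end{equation*}
In the first case $|F_i-F_{0,i}|>16$, so Lemma \ref{lem:pair} applies. By the first part of \eqref{eq:Y},
\begin{align}\label{eq:rem}
\ip{W}{Y}\le\sum_ip_i|W_i|&\le24+3\sum_{m\ge0}2^m\sum_{l\ge\max\{m-1,0\}}r_l+nr_M\nonumber\\
&\le24+12\sum_{l\ge0}2^lr_l+nr_M.
\end{align}
Combine \eqref{eq:chain}, \eqref{eq:inc} and \eqref{eq:rem}, and let $M\to\infty$. This gives
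\begin{equation*}
\E\ip{F}{Y}\le115J+24+16\sum_{m\ge0}e^{-2^m}.
\end{equation*}
Lemma \ref{lem:transfer} completes the proof.\done

\subsection{Proof of Theorem \ref{thm:sym}}

Theorems \ref{thm:symIPM}, \ref{thm:ghost} and \ref{thm:absorb} show that, for every negatively dependent design of fixed size and every finite $T$,
\begin{equation}\label{eq:homog}
\E\max_{t\in T}\ip{t}{\xi-p}\le C\,\E\max_{t\in T}\ip{t}{\sigma\xi}.
\end{equation}

Let $\Phi$ be convex. For each $A\subset[n]$, choose an affine function $a_A+\ip{t_A}{x}$ that lies below $\Phi$ and equals $\Phi$ at $x=\mathbf{1}_A-p$. Put $\bar a=\E a_S$ and fix $\delta>0$.

Take $K$ independent copies $S^1,\dots,S^K$ of the design on disjoint populations. Their union is negatively dependent, so we can apply \eqref{eq:homog} to the nonempty set
\begin{equation*}
T_K:=\Big\{(t_{A_1},\dots,t_{A_K}):\sum_{l=1}^Ka_{A_l}\ge K(\bar a-\delta)\Big\}.
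\end{equation*}
By the law of large numbers, $(t_{S^1},\dots,t_{S^K})\in T_K$ with probability tending to one. All summands are bounded. Hence the left-hand side of \eqref{eq:homog} is at least
\begin{equation*}
K\,\E\ip{t_S}{\xi-p}-o(K)=K\big(\E\Phi(\xi-p)-\bar a\big)-o(K).
\end{equation*}
Since $\ip{t_A}{C\sigma\xi}\le\Phi(C\sigma\xi)-a_A$, the right-hand side is at most $K(\E\Phi(C\sigma\xi)-\bar a+\delta)$. Divide by $K$, let $K\to\infty$, and then let $\delta\to0$. This proves \eqref{eq:sym}.

The two particular cases follow by taking for $\Phi$ a supremum of linear functions, because $\sigma\xi$ is symmetric.\done

\subsection{Proofs of Theorems \ref{thm:compare} and \ref{thm:bennett}}

{\it Proof of Theorem \ref{thm:compare}.}
Write $X\preceq X'$ if $\E\Phi(X)\le\E\Phi(X')$ for all convex $\Phi$. By \eqref{eq:half} and \eqref{eq:N1},
\begin{equation*}
\Pr\{S^+=A\cup\{j\}\}\le p_j\Pr\{S^+=A\}\qquad(j\notin A).
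\end{equation*}
Thus, given all other coordinates of $\xi^+$, the $j$-th equals one with probability at most $p_j$. By averaging, the same is true given only the first $j-1$ coordinates. Generating the coordinates in order gives a coupling with $\xi^+\le\eta$.

Let $\varepsilon$ be a fresh vector of independent uniform signs. We have
\begin{equation*}
\varepsilon\xi=\E[2\varepsilon\xi^+\mid\varepsilon,S],\qquad \varepsilon\xi^+=\E[\varepsilon\eta\mid\varepsilon\xi^+].
\end{equation*}
Jensen's inequality and Theorem \ref{thm:sym} now give $\xi-p\preceq2C\varepsilon\eta$.

Let $I=\{i:p_i\le1/2\}$. For $i\in I$, the variable $\varepsilon_i\eta_i$ has the law of $(\eta_i-\eta'_i)\zeta_i$, where $\zeta_i$ is an independent Bernoulli variable with mean $1/(2-2p_i)$. The same conditioning argument gives $\varepsilon\eta\mathbf{1}_I\preceq\eta-\eta'$. Hence
\begin{equation*}
(\xi-p)\mathbf{1}_I\preceq2C(\eta-\eta').
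\end{equation*}
Apply this to the complement of $S$, and use the symmetry of $\eta-\eta'$. We obtain the same bound for $(\xi-p)\mathbf{1}_{I^c}$. By convexity, $\xi-p\preceq4C(\eta-\eta')$.

If $\Phi$ is even, convexity also gives $\E\Phi(c(\eta-\eta'))\le\E\Phi(2c(\eta-p))$ for every $c>0$.\done

{\it Proof of Theorem \ref{thm:bennett}.}
By scaling, take $b=1$. Let $Z':=\sup_f|\ip{t(f)}{\eta-p}|$ and $\phi(x):=e^x-1-x$. We use Talagrand's inequality \cite{Tal96}, in the form recorded in \cite[(1.2) and the lines after (1.3)]{KR05}. It states that there are universal constants $\alpha,\beta>0$ with
\begin{equation*}
\ln\E e^{\lambda Z'}\le\lambda\mu+\alpha\beta^{-2}v\,\phi(\beta\lambda)\qquad(\lambda>0).
\end{equation*}
By Theorem \ref{thm:compare}, the same bound holds for $Z/C$ in place of $Z'$. Markov's inequality with $\lambda=\beta^{-1}\ln(1+u/v)$ gives
\begin{equation*}
\Pr\{Z\ge C(\mu+\alpha u/\beta)\}\le\exp\{\alpha\beta^{-2}v\,\Gamma(u/v)\}.
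\end{equation*}
Enlarging $C$ completes the proof.\done

\subsection{Proofs of Theorems \ref{thm:self} and \ref{thm:empirical}}

{\it Proof of Theorem \ref{thm:self}.}
We follow the argument for independent variables in \cite[Section 6.7]{BLM13}. Assume $k\ge1$, let $I$ be a uniform point of $S$, and put $S'=S\setminus\{I\}$. Write $\Ent(G)=\E G\ln G-\E G\ln\E G$. Cryan, Guo and Mousa \cite{CGM21} proved that, for every positive function $G$ of $S$,
\begin{equation*}
\Ent\big(\E[G\mid S']\big)\le(1-1/k)\Ent(G).
\end{equation*}
Their result holds for strongly log-concave designs of fixed size, which include the strongly Rayleigh ones. By the chain rule, $\Ent(G)\le k\,\E\,\Ent(G\mid S')$.

Take $G=e^{\lambda H(S)}$. Use the bound $\Ent(G)\le\E[G\ln(G/c)-G+c]$ conditionally on $S'$, with $c=e^{\lambda H(S')}$. Convexity gives $\phi(-\lambda x)\le x\phi(-\lambda)$ for $x\in[0,1]$, so
\begin{equation*}
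\Ent(G)\le\E\Big[G\sum_{i\in S}\phi\big(-\lambda(H(S)-H(S\setminus\{i\}))\big)\Big]\le\phi(-\lambda)\,\E[H(S)G].
\end{equation*}
For $\psi(\lambda)=\ln\E e^{\lambda H(S)}$, this reads $(1-e^{-\lambda})\psi'\le\psi$. Hence $\psi(\lambda)/(e^\lambda-1)$ is nonincreasing on each half-line. It tends to $\E H(S)$ at zero, and the claim follows for both signs of $\lambda$.\done

{\it Proof of Theorem \ref{thm:empirical}.}
Take $b=1$, and let $T$ be the closure of $\{t(f):f\in\F^\pm\}$. Define
\begin{equation*}
H(A):=\R_A(T),\qquad V(A):=\max_{t\in T}\|t\|_A^2.
\end{equation*}
Both functions are self-bounding. For $V$ this is immediate. For $H$, Jensen's inequality gives $H(A)\ge H(A\setminus\{i\})$. If $t^*$ is a maximizer for $A$ and $\sigma$, then $H(A)-H(A\setminus\{i\})\le\E\sigma_it^*_i$. These upper bounds are at most one and sum to $H(A)$.

We abbreviate $H=H(S)$ and $V=V(S)$. The standard sub-Gaussian bound for Rademacher processes \cite[Section 6.3]{BLM13} states that
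\begin{equation*}
\E_\sigma\exp\Big\{\lambda\max_{t\in T}\ip{t}{\sigma\xi}\Big\}\le e^{\lambda H+2\lambda^2V}\qquad(\lambda\ge0).
\end{equation*}
Let $0<\lambda\le1/2$. By Theorem \ref{thm:sym}, the Cauchy--Schwarz inequality, Theorem \ref{thm:self} and the bound $e^y-1\le2y$ on $[0,1]$,
\begin{equation*}
\E e^{\lambda Z/C}\le\big(\E e^{2\lambda H}\big)^{1/2}\big(\E e^{4\lambda^2V}\big)^{1/2}\le\exp\{2\lambda\E H+4\lambda^2\E V\}.
\end{equation*}
Apply Markov's inequality with $\lambda=\frac12\min\{1,\sqrt{x/\E V}\}$. With probability at least $1-e^{-x}$,
\begin{equation}\label{eq:mid}
Z\le C\big(2\E H+4\sqrt{x\,\E V}+4x\big).
\end{equation}

The contraction inequality \cite{MZ03} states that applying a $c$-Lipschitz map to each coordinate multiplies $\R_A$ by at most $c$. Together with Theorem \ref{thm:sym} for the vectors $(t_i^2)_{i\le n}$, it gives
\begin{equation*}
\E V\le\max_{t\in T}\|t\|_p^2+2C\,\E H.
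\end{equation*}
Substituting this into \eqref{eq:mid} proves \eqref{eq:emp1}.

Finally, apply Theorem \ref{thm:self} with $\lambda=-1$. Each of the inequalities $\E H\le2H+2x$ and $\E V\le2V+2x$ holds with probability at least $1-e^{-x}$. Substituting them into \eqref{eq:mid} proves \eqref{eq:emp2}.\done

\subsection{Proofs of Theorems \ref{thm:tight} and \ref{thm:rates}}

{\it Proof of Theorem \ref{thm:tight}.}
The zero-one loss is $(1-y_ih({\bf x}_i))/2$. Its constant part contributes a term with mean zero that does not depend on $h$. Hence
\begin{equation*}
\E\sup_{f\in\F_y}(\Pp f-\Pp_Sf)=\frac12\E\sup_{h\in\mathcal{H}}\sum_{i=1}^ny_it_i(h)(\xi_i-p_i).
\end{equation*}
The upper bound follows from Theorem \ref{thm:sym}, since $y\sigma$ has the same law as $\sigma$.

For the lower bound, average over a uniform $y$. We have $|\xi_i-p_i|\ge\xi_i/2$ because $p_i\le1/2$. By the contraction inequality, the average of the right-hand side is at least $\R(\mathcal{H})/4$.\done

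{\it Proof of Theorem \ref{thm:rates}.}
(i) By contraction and the Cauchy--Schwarz inequality,
\begin{equation*}
\R_S(\F)\le\frac{B}{n}\E_\sigma\Big\|\sum_{i\in S}\frac{\sigma_i{\bf x}_i}{p_i}\Big\|\le\frac{B}{n}\Big(\sum_{i\in S}\frac{\|{\bf x}_i\|^2}{p_i^2}\Big)^{1/2}.
\end{equation*}
Take expectations, and apply Jensen's inequality and Theorem \ref{thm:sym}.

(ii) Put $\widehat g=\widehat f-f^*$. Since $\Pp_S\widehat g\le0$ and $\Pp\widehat g^2\le\kappa\,\Pp\widehat g$,
\begin{equation*}
\Pp\widehat g\le\sup_{g\in\F-f^*}\big\{2(\Pp g-\Pp_Sg)-\Pp g^2/\kappa\big\}.
\end{equation*}
The right-hand side is a convex function of $\xi-p$. Theorem \ref{thm:sym} and the symmetry of $\sigma$ complete the proof.\done

\end{document}
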